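# Sharp Noise Limits on State Tracking in Adaptive Control of Piecewise Affine Systems with Matched Uncertainties and Measured Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a bound on the state tracking error can be when model reference adaptive control of a piecewise affine system relies on a noisy state measurement. We assume that the active subsystem is measured, that the uncertainties are matched with known bounds and known control directions, and that the reference system is exponentially stable along the switching signal. Let $s$ be the number of subsystems and $\nu\le 1/2$ the noise amplitude. If there are fewer inputs than states and $s\ge\ln(1/\nu)$, the smallest bound that deterministic controllers can guarantee for all such systems under arbitrary switching has the exact order
$$\nu\sqrt{s\ln\Big(1+\frac{1}{s\nu}\Big)}.$$
The constants depend only on the dimensions and the a priori bounds. A growing number of subsystems thus raises the limit from the order $\nu$ to the order $\sqrt\nu$. The limit is attained by a new adaptation law if $s\nu\le1$ and by a saturated high-gain law otherwise. Both have bounded inputs, admit sliding modes and need no excitation. The lower bound holds already in the plane. With two more states and an arbitrarily small disturbance, it holds for a fixed polyhedral partition. Under a dwell time $\tau$ with $s(\tau+\nu)\ge1$, the exact order is $\nu\sqrt{1+1/(\tau+\nu)}$.

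## 1. Introduction

Piecewise affine (PWA) systems describe hybrid plants and approximate nonlinear ones. Each region of a partition carries its own affine subsystem, and in general its own input matrix. An accurate approximation needs many regions, and the trajectory then switches often.

Model reference adaptive control (MRAC) of such systems has been developed with common Lyapunov functions (di Bernardo et al., 2013) and with dwell time constraints (Sang and Tao, 2012; Kersting and Buss, 2017; Yuan et al., 2017). Liu and Buss (2021) added a transient guarantee. Building on set-theoretic MRAC (Arabi and Yucelen, 2019), they confine the full state tracking error within a user-defined bound, provided that the switching is slow enough. Snyder et al. (2021) bring a switched loop with dwell time arbitrarily close to an ideal loop by raising the adaptation gain. For output tracking, prescribed performance is available under arbitrary switching (Liu et al., 2022).

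These results give sufficient conditions and use exact measurements. They do not tell the user which bounds can be prescribed with a given sensor, or whether slow switching is a need of the problem or of the method. Fundamental limits of adaptive control are known in discrete time without switching. Examples are the lower bounds of Chen and Hazan (2021) and the exact minimax peak for a scalar plant (Ho, 2026). Wang et al. (2026) quantify the effect of process noise on non-switched MRAC. We are not aware of matching upper and lower bounds on the peak error in switched adaptive control.

One might expect that matched uncertainties can always be suppressed down to the noise level $\nu$. Under switching this is false. A controller cannot notice a wrong parameter before the error has moved by about $\nu$ along the active input direction. If this direction is orthogonal to the error and then changes, the squared error has grown by about $\nu^2$, and the next subsystem may be unable to undo the growth. The question is how often this can be repeated.

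Our contribution has two parts. Both assume a measured switching signal, matched uncertainties with known bounds and control directions, and a reference system that is exponentially stable along the switching signal.

First, we design controllers whose error bound has the order $\nu\sqrt{s\ln(1+1/(s\nu))}$ for $s$ subsystems, plus a term proportional to the unmatched disturbance. They require no common Lyapunov function, no excitation, and no dwell time beyond what the reference system itself needs.

Second, we prove that no causal deterministic controller improves this order in the worst case, if there are fewer inputs than states and $s\ge\ln(1/\nu)$. For planar single-input systems we find the order for every $s$. We also find the order under a dwell time $\tau$ with $s(\tau+\nu)\ge1$. In particular, for a bound $\rho$ with $\nu\ll\rho\ll\sqrt\nu$, a dwell time of the order $(\nu/\rho)^2$ is necessary and sufficient to guarantee $\rho$ for every number of subsystems.

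Several tools come from earlier work. Our auxiliary error resembles an integral sliding variable (Utkin and Shi, 1996). Acting on the worst plausible parameter is the certainty equivalence principle of minimax control (Didinsky and Başar, 1994; Başar and Bernhard, 1995). Event-triggered least squares appears in Karafyllis and Krstic (2018), and counting updates by a determinant in Abbasi-Yadkori et al. (2011). Growth by orthogonal pushes is familiar from balancing games (Spencer, 1977). Two ingredients are specific to this paper. One is a trigger that keeps the worst-case problem concave at an optimal cost in noise. The other is a switching strategy that forces a controller to pay for learning half of the subsystems.

Section 2 formulates the problem. Section 3 presents the adaptive controller and its analysis. Section 4 gives robust controllers for the remaining regimes. Section 5 proves the lower bound and collects the exact orders in Theorem 4.

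*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. For $V>0$ we write $\|G\|_V=\|GV^{-1/2}\|$. The standard unit vectors are $\mathbf e_j$, and $\mathrm e$ is Euler's number. The letters $c,C$ denote positive constants that depend only on the numbers $n,p,a$ of Section 2 and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and we set
$$\Gamma(s,t)=s\ln\Big(1+\frac1{st}\Big).$$
Note that $\Gamma(s,t)\le 1/t$. Moreover, $\Gamma(s,t)\ge s\ln2$ if $st\le1$, and $\Gamma(s,t)\ge(\ln 2)/t$ if $st\ge1$.

## 2. Preliminaries and Problem Statement

Consider the plant and the reference system
$$\dot x=\sum_{i=1}^s\chi_i\,(A_ix+B_iu_i+f_i)+d,\qquad y=x+w,\tag{1}$$
$$\dot x_m=\sum_{i=1}^s\chi_i\,(A_{mi}x_m+B_{mi}r+f_{mi}).\tag{2}$$
Here $x,x_m\in\mathbb R^n$, and $u_i\in\mathbb R^p$ is the input applied when subsystem $i$ is active. The signals $r,w,d$ are measurable. The noise and the disturbance satisfy, for all $t$,
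$$|w(t)|\le\nu,\qquad |d(t)|\le\bar d,$$
where $\nu\in(0,1/2]$ is known. The tracking error is $e=x-x_m$, and $A_m=\sum_i\chi_iA_{mi}$.

The switching signal $\chi$ is measurable, with $\chi_i\ge0$ and $\sum_i\chi_i=1$. For ordinary switching the $\chi_i$ are indicator functions. Fractional values describe sliding modes. All closed-loop equations below are affine in $\chi$, so every Filippov solution generated by a partition of the state space satisfies them with some such $\chi$.

We say that $\chi$ has *dwell time* $\tau>0$ if it consists of indicator functions whose switching instants are at least $\tau$ apart. The value $\tau=0$ means that there is no restriction.

One constant $a\ge2$ collects all a priori bounds.

**Assumption 1.** There are known matrices $E_i\in\mathbb R^{n\times p}$ with $E_i^TE_i=I$ and $B_{mi}=E_iE_i^TB_{mi}$ such that
$$A_i=A_{mi}+E_i\Xi_i^*,\qquad B_i=E_i\Lambda_i^*,\qquad f_i=f_{mi}+E_ig_i^*.$$
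The unknown constant matrices $\Theta_i^*=[\Xi_i^*,\Lambda_i^*,g_i^*]$ belong to the compact convex set
$$\mathcal C=\big\{\Theta=[\Xi,\Lambda,g]:\ \|\Theta\|\le a,\ \Lambda+\Lambda^T\ge(2/a)I\big\}.$$

**Assumption 2.** The norms of $A_{mi},B_{mi},f_{mi},r(t),x_m(0),e(0)$ and the number $\bar d$ are at most $a$. Along the switching signal, the transition matrix of $A_m(t)$ satisfies
$$\|\Psi(t,t')\|\le a\,\mathrm e^{-(t-t')/a},\qquad t\ge t'.$$

**Remark 1.** Assumption 1 covers the matching equations of Liu and Buss (2021) when $B_{mi}$ has full column rank and parameter bounds are known. In their setting $B_i=B_{mi}S_iM_i$, with $S_i$ known and $M_i$ symmetric positive definite. Factor $B_{mi}S_i=E_iT_i$ and replace $u_i$ by $T_i^Tu_i$. Then $\Lambda_i^*=T_iM_iT_i^T$.

A *controller* knows $\nu$, $a$, the matrices $E_i$ and the system (2). It is a deterministic map from locally bounded measurable signals $(y,r,\chi)$ to locally integrable inputs. It is causal: signals that agree on $[0,t)$ give inputs that agree almost everywhere on $[0,t)$. Switching signals that agree almost everywhere are identified. No limit is placed on memory, computation or input amplitude.

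A controller *guarantees the bound* $\rho$ for the dwell time $\tau$ if $|e(t)|\le\rho$ along every closed-loop solution, on any interval $[0,T]$, that has $e(0)=0$, $d=0$, dwell time $\tau$ and satisfies Assumptions 1 and 2. Let $\rho^*(s,\nu,\tau)$ be the infimum of all $\rho$ such that, for every reference system and all matrices $E_i$ as above, some controller guarantees $\rho$.

**Problem.** Determine the order of $\rho^*(s,\nu,\tau)$. Design controllers that attain it and also tolerate initial errors and unmatched disturbances.

## 3. Adaptive Control Design

We first introduce an auxiliary error whose norm does not depend on the active subsystem. We then give the adaptation laws and analyse the closed loop.

### 3.1. Auxiliary Error Signal

Let
$$\dot\eta=A_m(y-x_m)+\tilde z,\qquad \tilde z=y-x_m-\eta,\qquad \eta(0)=y(0)-x_m(0).\tag{3}$$
The auxiliary error is $z=e-\eta$. The controller has access to $\tilde z=z+w$. Define
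$$\varphi_i=[y^T,u_i^T,1]^T,\qquad v_i=E_i^TB_{mi}r,\qquad Z(t)=\sup_{t'\le t}|z(t')|.$$

**Lemma 1.** *Under Assumptions 1 and 2, $|z(0)|\le\nu$ and*
$$\dot z=-z+\sum_i\chi_iE_i(\Theta_i^*\varphi_i-v_i)+d_1,\qquad |d_1|\le\bar d_1:=\bar d+3a\nu.\tag{4}$$
*Moreover,*
$$|e(t)-\Psi(t,0)e(0)|\le C\,(Z(t)+\nu),\qquad |y(t)|\le C\,(1+Z(t)).\tag{5}$$

*Proof.* We have $z(0)=-w(0)$. Subtracting (2) and (3) from (1) gives (4) with $d_1=d-(I+\sum_i\chi_iA_i)w$, and $\|A_i\|\le2a$.

Equation (3) can be written as $\dot\eta=A_m\eta+(A_m+I)\tilde z$ with $\eta(0)=e(0)+w(0)$. Variation of constants and $e=\eta+z$ give the first bound in (5). The second follows because $|x_m|\le C$ by Assumption 2. ∎

It is therefore enough to keep $z$ small.

### 3.2. Adaptation Laws

Stack the entries of $\Theta_1,\dots,\Theta_s$ into a vector $\theta\in\mathcal C^s\subset\mathbb R^N$, where $N=sp(n+p+1)$. Given an estimate $\hat\theta\in\mathcal C^s$, we apply
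$$u_i=\hat\Lambda_i^{-1}\big(v_i-\hat\Xi_iy-\hat g_i\big).\tag{6}$$
Since $\|\hat\Lambda_i^{-1}\|\le a$, we have $|\varphi_i|\le C(1+|y|)$. Define the known matrix $\Phi(t)\in\mathbb R^{n\times N}$ by $\Phi\theta=\sum_i\chi_iE_i\Theta_i\varphi_i$. By (6), $\hat\Theta_i\varphi_i=v_i$, so (4) becomes
$$\dot z=-z+\Phi(\theta^*-\hat\theta)+d_1.\tag{7}$$

Put $L=\sqrt{\Gamma(s,\nu)}$. To every candidate $\theta$ we attach a predicted error $z_\theta$ and a misfit $F_\theta$:
$$\dot z_\theta=-z_\theta+\Phi(\theta-\hat\theta)+L(\tilde z-z_\theta),\qquad z_\theta(0)=0,\tag{8}$$
$$\dot F_\theta=-F_\theta+\nu^2|\theta|^2+L^2|\tilde z-z_\theta|^2,\qquad F_\theta(0)=\nu^2|\theta|^2.\tag{9}$$
These families are finite-dimensional. Indeed, $z_\theta=G\theta+h$, and $F_\theta=\theta^TV\theta-2\mu^T\theta$ up to a term independent of $\theta$, where
$$\begin{aligned}\dot G&=-(1+L)G+\Phi,&\dot h&=-(1+L)h-\Phi\hat\theta+L\tilde z,\\ \dot V&=-V+\nu^2I+L^2G^TG,\qquad&\dot\mu&=-\mu+L^2G^T(\tilde z-h).\end{aligned}\tag{10}$$
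Initially $V=\nu^2I$ and $G,h,\mu$ vanish.

An *update* is triggered whenever $\|G\|_V^2$ reaches $1/2$. It resets the misfit to
$$F_\theta^+=F_\theta+6\,|\tilde z-z_\theta|^2.\tag{11}$$
That is, $V^+=V+6G^TG$ and $\mu^+=\mu+6G^T(\tilde z-h)$. Since $V\ge2G^TG$, an update leaves $\|G\|_{V^+}^2\le1/8$. Hence at all times
$$V\ge\nu^2I,\qquad G^TG\le V/2.\tag{12}$$

The estimate is the candidate whose predicted error is largest relative to its misfit:
$$\hat\theta=\arg\max_{\theta\in\mathcal C^s}J_\theta,\qquad J_\theta=|z_\theta|^2-F_\theta.\tag{13}$$
By (12), the Hessian of $J_\theta$ is $2(G^TG-V)\le-\nu^2I$. The maximizer is therefore unique and locally Lipschitz in $(G,h,V,\mu)$.

Each update lets noise enter the misfit of the true parameter. The next lemma limits how often this happens.

**Lemma 2.** *Suppose that $|\varphi_i|\le\bar\varphi$ for all $i$ on an interval of length at most one. Then, for any switching signal, the number of updates in this interval is at most*
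$$1+Cs\ln\Big(1+\frac{\bar\varphi}{s\nu}\Big).$$

The proof is given in Appendix A. In particular, updates do not accumulate while $y$ is bounded, so the above laws define a controller in the sense of Section 2.

### 3.3. Stability Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $s\nu\le1$. Let the plant (1) be controlled by (3) and (6) with the adaptation laws (10), (11) and (13). For any given signals $\chi,r,w,d$, the solution exists for all $t\ge0$, all signals are bounded, $|u_i|\le C$, and*
$$|e(t)-\Psi(t,0)e(0)|\le C\Big(\nu\sqrt{\Gamma(s,\nu)}+\bar d\Big),\qquad t\ge0.\tag{14}$$

*Proof.* We work on the maximal interval of existence and consider
$$W(t)=\max_{\theta\in\mathcal C^s}J_\theta(t).$$

*Phase 1: between updates.* By (8), (9) and the inequality $2Lz_\theta^T(\tilde z-z_\theta)\le|z_\theta|^2+L^2|\tilde z-z_\theta|^2$, every fixed $\theta$ satisfies
$$\dot J_\theta\le-J_\theta+2z_\theta^T\Phi(\theta-\hat\theta).\tag{15}$$
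The function $J_\theta$ is a quadratic polynomial in $\theta$ with absolutely continuous coefficients, and $\mathcal C^s$ is compact. So $W$ is absolutely continuous.

Take a time $t$ at which $W$ is differentiable and the coefficients obey their differential equations. The function $t'\mapsto W(t')-J_{\hat\theta(t)}(t')$ is nonnegative and vanishes at $t$, so its derivative there is zero. The last term of (15) vanishes for $\theta=\hat\theta(t)$. Hence $\dot W\le-W$ almost everywhere.

*Phase 2: at updates.* By (11), no $J_\theta$ increases at an update, and so neither does $W$.

Since $W(0)\le0$, the two phases give $W\le0$ throughout. In particular,
$$|z_{\theta^*}(t)|^2\le F_{\theta^*}(t).\tag{16}$$

We now estimate the right-hand side. By (7) and (8), the difference $\Delta=z-z_{\theta^*}$ satisfies
$$\dot\Delta=-(1+L)\Delta+d_1-Lw,\qquad|\Delta(0)|\le\nu.$$
Thus $|\Delta|$ and $|\tilde z-z_{\theta^*}|$ are both at most $\varepsilon:=C(\nu+\bar d/L)$.

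By (5), we may take $\bar\varphi=C(1+Z(t))\ge1$ on $[0,t]$. We use
$$\ln\Big(1+\frac{\bar\varphi}{s\nu}\Big)\le\ln\Big(1+\frac1{s\nu}\Big)+\ln\bar\varphi,\qquad 1\le s\le \frac{L^2}{\ln2}.$$
Lemma 2 then shows that each subinterval of $[0,t]$ of length at most one contains at most $CL^2(1+\ln(1+Z(t)))$ updates. If $t_j$ are the update times, (9) and (11) yield
$$F_{\theta^*}(t)\le\nu^2|\theta^*|^2+L^2\varepsilon^2+6\varepsilon^2\sum_{t_j\le t}\mathrm e^{-(t-t_j)}.$$
Here $|\theta^*|^2\le spa^2$. We split the sum over intervals of unit length and use (16) together with $|z|\le|z_{\theta^*}|+\varepsilon$. This gives
$$Z(t)^2\le C(\nu L+\bar d)^2\big(1+\ln(1+Z(t))\big).\tag{17}$$
Because $\nu L\le\sqrt\nu\le1$ and $\bar d\le a$, (17) first implies $Z\le C$. Inserting this back into (17) gives $Z\le C(\nu L+\bar d)$. Now (14) follows from (5).

Consequently $y,u_i,\Phi$ are bounded by $C$, and the number of updates per unit time is bounded. The states $G,h,V,\mu$ are then bounded by (10) and (11). In view of (12), the solution extends to $[0,\infty)$. ∎

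**Corollary 1.** *In the setting of Theorem 1, consider the performance function $\rho(t)=(\rho_0-\rho_\infty)\mathrm e^{-lt}+\rho_\infty$. If $l\le1/a$, $\rho_0-\rho_\infty\ge a|e(0)|$, and $\rho_\infty$ exceeds the right-hand side of (14), then $|e(t)|<\rho(t)$ for all $t\ge0$.*

*Proof.* Combine (14) with the bound on $\Psi$ in Assumption 2. ∎

**Remark 2.** Liu and Buss (2021) reset an auxiliary bound at every switch, which leads to a dwell time constraint. The resets (11) are instead triggered by new information in the regressor, and their rate is bounded however fast the plant switches. They keep (13) concave. If there were several maximizers, a chattering estimate could act as their average, and the cancellation in (15) would be lost. The price is a convex program that has to be solved online. The input is bounded in amplitude, but it may jump at updates.

## 4. Robust Control

When there are more than $1/\nu$ subsystems, learning them no longer improves the order. The same holds under a dwell time $\tau\ge1/s$. In these regimes we use the saturated high-gain law
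$$u_i=-4a^3(1+|y|)\,\frac{E_i^T\tilde z}{\max\{|E_i^T\tilde z|,\nu\}}.\tag{18}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\chi$ have dwell time $\tau\ge0$. For every $s$, the controller (3), (18) gives a global solution with $|u_i|\le C$ and*
$$|e(t)-\Psi(t,0)e(0)|\le C\Big(\nu\sqrt{1+\frac1{\tau+\nu}}+\bar d\Big).$$

*Proof.* Let $q_i=E_i^Tz$, $\tilde q_i=E_i^T\tilde z$, $\omega_i=\Theta_i^*\varphi_i-v_i$ and $\kappa=4a^2\nu$. We have
$$|\omega_i-\Lambda_i^*u_i|\le2a^2(1+|y|).\tag{19}$$
If $|q_i|\ge\kappa$, then $|\tilde q_i|\ge\nu$ and
$$\frac{q_i^T\Lambda_i^*\tilde q_i}{|\tilde q_i|}\ge\frac{|\tilde q_i|}a-a\nu\ge\frac{|q_i|}{2a}.$$
So $q_i^T\omega_i\le0$ by (18) and (19). If $|q_i|<\kappa$, then $q_i^T\omega_i\le C\nu(1+|y|)$.

*Case 1: $\tau\le\nu$.* By (4) and (5),
$$\frac{\mathrm d}{\mathrm dt}|z|^2\le-|z|^2+\bar d_1^{\,2}+C\nu(1+Z).$$
Hence $Z^2\le\nu^2+\bar d_1^{\,2}+C\nu(1+Z)$, which gives $Z\le C(\sqrt\nu+\bar d)$.

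*Case 2: $\tau>\nu$.* While subsystem $i$ is active, let
$$W=|z-E_iq_i|^2+\max\{|q_i|^2,\kappa^2\}.$$
Where $|q_i|>\kappa$, we have $W=|z|^2$ and $q_i^T\omega_i\le0$. Where $|q_i|\le\kappa$, the second term of $W$ has zero derivative almost everywhere, and the first term is not affected by $\omega_i$. In both situations,
$$\dot W\le-W+\kappa^2+\bar d_1^{\,2}.$$
Since $|z|^2\le W\le|z|^2+\kappa^2$, each switch raises $W$ by at most $\kappa^2$. The switching instants satisfy $\sum_{t_k\le t}\mathrm e^{-(t-t_k)}\le1+1/\tau$. Hence $Z\le C(\nu\sqrt{1+1/\tau}+\bar d)$.

In both cases $Z\le C$. The claims follow from (5) and (18). ∎

In the plane, a different law is better when there are very few subsystems.

**Lemma 3.** *Let $n=2$ and $p=1$, and let Assumptions 1 and 2 hold. There is a controller with $|e(t)-\Psi(t,0)e(0)|\le C(s\nu+\bar d)$, without any dwell time constraint.*

The proof is given in Appendix B.

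## 5. Performance Limits

We now show by an example that the above orders cannot be improved. Let $n>p$ and
$$b_i=\mathbf e_2-\frac is\,\mathbf e_1,\qquad E_i=\Big[\frac{b_i}{|b_i|},\mathbf e_3,\dots,\mathbf e_{p+1}\Big].$$
Subsystem $i$ is
$$\dot x=-x+E_iu+b_i\vartheta_i,\qquad x(0)=0.\tag{20}$$
We take $A_{mi}=-I$, $B_{mi}=E_i$, $f_{mi}=0$, $r=0$ and $x_m=0$, so that $e=x$. Only the scalars $\vartheta_i\in[-1/2,1/2]$ are unknown. Assumptions 1 and 2 hold for every switching signal. Write $\bar\tau=\tau+\nu$.

We use one published fact. Marginals of a log-concave density are log-concave, and a log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Theorem 5.1 and Lemma 5.5(a)). This applies to each coordinate of a uniformly distributed point of a convex body.

**Lemma 4.** *Let $R$ be a positive integer with $8R\le s$. If a controller guarantees the bound $R\nu/(16\mathrm e)$ for the plant (20) and the dwell time $\tau$, then*
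$$\ln\frac1{s\bar\tau}\le13+2016\,\frac{R^2}s.\tag{21}$$

*Proof.* Put
$$\delta=\frac\nu{16},\qquad\gamma=\frac\delta{\bar\tau}\le\frac1{16},\qquad T_0=\frac1{96R^2+s},\qquad\ell=\Big\lfloor\frac s{8R}\Big\rfloor\ge\frac s{16R}.$$
If $T_0<\bar\tau$, then $1/(s\bar\tau)<1+96R^2/s$ and (21) holds. So assume $T_0\ge\bar\tau$.

We construct $y$ and $\chi$ in rounds within $[0,1]$. They determine one input $u$. Let $x_\vartheta$ be the response of (20) to this input for the parameter vector $\vartheta$, and let $X_\vartheta=\mathrm e^tx_\vartheta/\delta$. This vector is affine in $\vartheta$, and only its first two coordinates $(P_\vartheta,Q_\vartheta)$ depend on $\vartheta$.

Suppose that subsystem $i$ is active from time $t_k$ on, and let $T(t)=(\mathrm e^t-\mathrm e^{t_k})/\delta$. The increments since $t_k$ satisfy
$$\Delta P_\vartheta=-\frac is\,\Delta Q_\vartheta,\qquad\Delta X_\vartheta-\Delta X_{\vartheta'}=b_i\,T(t)\,(\vartheta_i-\vartheta_i').\tag{22}$$
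Call $\vartheta$ *consistent* if $|y-x_\vartheta|\le14\delta$ has held so far. Then $x_\vartheta$ is a closed-loop solution with admissible noise, and the guarantee gives $|X_\vartheta|\le R$.

Cover $[-R,R]$ by closed intervals $I_1,\dots,I_{4R}$ of length $1/2$, numbered from left to right. At the start of each round we have:

- a convex body $\mathcal S\subset[-\gamma,\gamma]^s$ of consistent parameters;
- indices $j',j$ with $(P_\vartheta,Q_\vartheta)\in I_{j'}\times I_j$ for all $\vartheta\in\mathcal S$;
- a set of fewer than $s/2$ *retired* subsystems.

Initially $\mathcal S$ is the whole cube and no subsystem is retired.

*Step 1: one round.* Activate the subsystem $i$ whose index is the $(\ell j)$-th smallest among those not retired. It exists because $4R\ell\le s/2$. Let $\bar\vartheta$ be the centroid of $\mathcal S$, and let $\sigma$ be the standard deviation of $\vartheta_i$ under the uniform distribution on $\mathcal S$.

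If $T(t)\sigma$ reaches $4$ within time $T_0$, the round ends at that moment and is a *push*. Otherwise it ends after time $T_0$, and subsystem $i$ is retired. Since $\sigma\le\gamma$, a push lasts at least $4\delta/(\mathrm e\gamma)\ge\bar\tau$. So every round respects the dwell time.

During the round we present the measurement $y=\delta\mathrm e^{-t}Y$ with a piecewise constant $Y$. It is set to $X_{\bar\vartheta}$ at the start, and again whenever $|X_{\bar\vartheta}-Y|$ reaches $1$. By causality, this defines $y$ and $u$ piece by piece.

The pieces cannot accumulate. Indeed, $\bar\vartheta$ stays consistent, so $y$ would be bounded up to an accumulation time. Then $u$ would be integrable and $X_{\bar\vartheta}$ would have a limit there. This excludes infinitely many moves of length one.

Let $\mathcal S_1=\{\vartheta\in\mathcal S:|\vartheta_i-\bar\vartheta_i|\le2\sigma\}$. By Chebyshev's inequality it has at least $3/4$ of the volume of $\mathcal S$. Its members remain consistent during the round, because (22) gives
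$$|X_\vartheta-Y|\le\frac1{\sqrt2}+8\sqrt2+1<14.$$

In a push, the total increment $\Delta Q_\vartheta$ is an affine function of $\vartheta_i$ with standard deviation $4$. Its density is at most $1/4$, so $|\Delta Q_\vartheta|<1$ on at most half of $\mathcal S$. Hence one of the convex sets
$$\mathcal S_1\cap\{\Delta Q_\vartheta\ge1\},\qquad\mathcal S_1\cap\{\Delta Q_\vartheta\le-1\}$$
has at least $1/8$ of the volume of $\mathcal S$. Call it $\mathcal S_2$. In a retirement, put $\mathcal S_2=\mathcal S_1$.

For $\vartheta\in\mathcal S_2$, the final points $(P_\vartheta,Q_\vartheta)$ lie in $[-R,R]^2$ and in a square of side $16.5$. They are covered by at most $34^2$ squares $I_{j'}\times I_j$. Choose the square that receives the largest volume, and let its preimage in $\mathcal S_2$ be the new $\mathcal S$. This set is convex. Since $8\cdot34^2<10^4$, it keeps at least the fraction $10^{-4}$ of the old volume.

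We stop after $96R^2+1$ pushes or $m=\lceil s/2\rceil$ retirements, whichever comes first. There are at most $96R^2+s$ rounds, so they fit into $[0,1]$.

*Step 2: there are few pushes.* Fix $\vartheta$ in the final set and drop it from the notation. In each round, let $\beta$ be the step function on $[-R,R]$ whose value on the interior of $I_j$ is $1/s$ times the $(\ell j)$-th smallest index not retired. It takes values in $(0,1]$ and grows by at least $\ell/s$ from each interval to the next. A retirement can only increase it. Consider
$$U=P+\int_{-R}^Q\beta(\xi)\,\mathrm d\xi.$$
Suppose that a round moves $Q\in I_j$ to $Q'$. The value of $\beta$ on $I_j$ is $i/s$, where $i$ is the active subsystem. By (22), $U$ changes by
$$\int_Q^{Q'}\Big(\beta(\xi)-\frac is\Big)\mathrm d\xi\ \ge\ 0.$$
In a push, $Q'$ is at distance at least $1/2$ from $I_j$. The change is then at least $\ell/(2s)\ge1/(32R)$. Changing $\beta$ between rounds does not decrease $U$.

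Initially $U\ge0$, and always $U\le3R$. So there are at most $96R^2$ pushes, and the construction stops with $m$ retirements.

*Step 3: retirements require many pushes.* When subsystem $i$ is retired, we have $\sigma<4\delta/T_0$. From then on $\vartheta_i$ is confined to an interval of length at most $16\delta/T_0$. This is the fraction $8\bar\tau/T_0$ of its initial range $2\gamma$. Comparing the lower and the upper bound on the final volume gives
$$10^{-4(96R^2+m)}\le(8\bar\tau/T_0)^m.$$
Since $m\ge s/2$ and $4\ln10<10$, it follows that
$$\ln\frac1{s\bar\tau}\le\ln8+\ln\Big(1+\frac{96R^2}s\Big)+10\Big(1+\frac{192R^2}s\Big).$$
This implies (21). ∎

**Theorem 3.** *Let $n>p$. There is an absolute constant $c>0$ such that, for all $s\ge1$, $\nu\in(0,1/2]$ and $\tau\ge0$,*
$$\rho^*(s,\nu,\tau)\ge c\,\nu\Big(1+\min\big\{s,\sqrt{\Gamma(s,\tau+\nu)}\big\}\Big).\tag{23}$$

*Proof.* First keep subsystem $1$ of (20) active and present $y=0$. The responses for $\vartheta_1=\pm\nu$ differ by more than $\nu$ at $t=1$. So one of them reaches the norm $\nu/2$, and up to the first such time $y=0$ is an admissible measurement of it. Hence no bound below $\nu/2$ can be guaranteed.

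Next let $s'=\min\{s,\lfloor\mathrm e^{-26}/\bar\tau\rfloor\}$. If $s'\ge1$, use the plant (20) with $s'$ subsystems and add $s-s'$ subsystems that are never activated. Put
$$R_0=\min\Big\{\frac{s'}8,\ \frac1{64}\sqrt{s'\ln\frac1{s'\bar\tau}}\Big\}.$$
Since $\ln(1/(s'\bar\tau))\ge26$, inequality (21) with $s'$ in place of $s$ fails for every positive integer $R\le R_0$. Lemma 4 and the first paragraph therefore give $\rho^*\ge c\nu(1+R_0)$. If $s'=0$, this holds with $R_0=0$.

If $s'=s$, then $R_0\ge c\min\{s,\sqrt{\Gamma(s,\bar\tau)}\}$. If $s'<s$, then $R_0\ge c\sqrt{s'}$ and $\Gamma(s,\bar\tau)\le1/\bar\tau\le\mathrm e^{26}(s'+1)$. Both cases give (23). ∎

The switching used above can also be produced by a fixed partition of the state space.

**Corollary 2.** *Let $n\ge p+3$ and $0<\bar d\le a$. There is a PWA system with $s$ fixed convex polyhedral regions, satisfying Assumptions 1 and 2, with the following property. Any error bound that a controller ensures along all solutions with $e(0)=0$, $|w|\le\nu$, $|d|\le\bar d$ and dwell time $\tau$ is at least the right-hand side of (23).*

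*Proof.* Take the plant used for Theorem 3 in dimension $n-2$. Append a state $\xi\in\mathbb R^2$ with $\dot\xi=-\xi+d_\xi$ and $\xi(0)=0$. Let the regions be $s$ convex sectors of the $\xi$-plane with apex at the origin, and let $\xi_i$ be a unit vector in the interior of sector $i$.

The solutions used above have finitely many switches, horizon at most one and noise at most $7\nu/8$. If subsystem $i$ is to be active on $(t_k,t_{k+1})$, put
$$\xi(t)=\epsilon\,(t-t_k)(t_{k+1}-t)\,\xi_i,\qquad\epsilon=\min\{\nu/8,\bar d/2\}.$$
This requires $|d_\xi|\le2\epsilon\le\bar d$. Let the measurement of $\xi$ be zero, so that the total noise is at most $\nu$. The controller then receives no additional information, and the same argument applies. ∎

We can now answer the Problem.

**Theorem 4.** *Let $n>p\ge1$, $a\ge2$ and $\nu\in(0,1/2]$. Then:*

1. *If $s\ge\ln(1/\nu)$, then*
$$\rho^*(s,\nu,0)\asymp\nu\sqrt{s\ln\Big(1+\frac1{s\nu}\Big)}.$$
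2. *If $n=2$ and $p=1$, then $\rho^*(s,\nu,0)\asymp\nu\min\{s,\sqrt{\Gamma(s,\nu)}\}$ for every $s\ge1$.*
3. *If $s(\tau+\nu)\ge1$, then*
$$\rho^*(s,\nu,\tau)\asymp\nu\sqrt{1+\frac1{\tau+\nu}}.$$

*Proof.* The bound $\rho^*(s,\nu,0)\le C\nu\sqrt{\Gamma(s,\nu)}$ holds for every $s$. It follows from Theorem 1 if $s\nu\le1$. If $s\nu>1$, it follows from Theorem 2 and $\Gamma(s,\nu)\ge(\ln2)/\nu$. The remaining upper bounds are Lemma 3 and Theorem 2.

All lower bounds follow from Theorem 3. For the first statement, note that $\Gamma(s,\nu)\le s\ln(1+1/\nu)\le2s^2$. For the third, note that $(\ln2)/\bar\tau\le\Gamma(s,\bar\tau)\le s$. ∎

**Remark 3.** The third statement shows what slow switching is needed for. Let $C\nu\le\rho\le c\sqrt\nu$, with $C$ large and $c$ small. To guarantee $\rho$ for every number of subsystems, a dwell time of the order $(\nu/\rho)^2$ is necessary and sufficient. It is necessary even though all reference subsystems in (20) have the matrix $-I$.

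The amplification of the noise needs both unknown parameters and changing input directions. With known parameters, (6) gives an error of at most $C\nu$. If all $E_i$ have the same range, the function $W$ in the proof of Theorem 2 does not jump, and (18) gives the same order.

**Remark 4.** Learning is necessary to reach the order in Theorem 1. Suppose that the offsets in (20) may be piecewise constant in time. In the proof of Lemma 4, give each round its own coordinate of $\vartheta$ and drop the time limit $T_0$. Then $\sigma=\gamma/\sqrt3$, and every round is a push of duration at most $7\bar\tau$. Step 2 gives a contradiction whenever $8R\le s$ and $7\bar\tau(96R^2+1)\le1$.

So any guarantee that remains valid for such offsets is at least $c\nu\min\{s,\bar\tau^{-1/2}\}$. For $\tau=0$ and $s\approx\nu^{-1/2}$ this has the order $\nu^{1/2}$, whereas Theorem 1 gives $\nu^{3/4}\sqrt{\ln(1/\nu)}$ for constant parameters.

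**Remark 5.** Knowledge of the control directions cannot be dropped. Consider the scalar subsystems $\dot x=-x+\lambda_iu+1$ with unknown $\lambda_i=\pm1$, and let $x(0)=0$, $x_m=0$ and $X=\mathrm e^tx$. At time $t_k$, activate a new subsystem and present $y=\mathrm e^{-t}X(t_k)$ until
$$\int_{t_k}^t\mathrm e^{t'}\mathrm dt'+\Big|\int_{t_k}^t\mathrm e^{t'}u\,\mathrm dt'\Big|=\nu.$$
This takes at most time $\nu$. Both signs are consistent with $y$, and for one of them $X$ has grown by $\nu$. Repeating this forces an error of at least $(\nu/\mathrm e)\min\{s,\lfloor1/\nu\rfloor\}$, which is linear in $s$ for $s\nu\le1$.

## 6. Conclusion

We have determined the order of the best state tracking bound for MRAC of PWA systems with noisy state measurements. The setting is that of measured switching, matched uncertainties with known bounds and control directions, and an exponentially stable reference system. For $n>p$ and $s\ge\ln(1/\nu)$, the worst-case order over deterministic controllers is $\nu\sqrt{s\ln(1+1/(s\nu))}$. For $s\nu\le1$ it is attained by acting on the worst plausible parameter and updating the misfit just often enough to keep this parameter unique. When $s(\tau+\nu)\ge1$, we have also found the exact order of the trade-off between dwell time and performance.

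The constants have not been optimized. We have not determined the order for $n\ge3$ with $s<\ln(1/\nu)$, nor for all dwell times between $\nu$ and $1/s$. The sharp dependence on the dimensions, and the case in which the active subsystem must be inferred from the noisy state, are left for future work.

## Appendix A. Proof of Lemma 2

Let $t_1<\dots<t_m$ be consecutive updates in the interval. Let $G_j=G(t_j)$, and let $V_j$ and $V_j^+$ be the values of $V$ just before and just after the $j$-th update. For $j\ge2$, (10) gives $G_j=\alpha_jG_{j-1}+H_j$ with
$$\alpha_j=\mathrm e^{-(1+L)(t_j-t_{j-1})},\qquad H_j=\int_{t_{j-1}}^{t_j}\mathrm e^{-(1+L)(t_j-t)}\Phi(t)\,\mathrm dt.$$
Also $V_j\ge\mathrm e^{-(t_j-t_{j-1})}V_{j-1}^+\ge\alpha_j^2V_{j-1}^+$. Hence $\|\alpha_jG_{j-1}\|_{V_j}\le8^{-1/2}$. Since $\|G_j\|_{V_j}=2^{-1/2}$, we obtain
$$\|H_j\|_{V_j}^2\ge1/8.\tag{A.1}$$

For $2\le j\le m+1$, define
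$$U_j=\nu^2I+\frac12\sum_{k=2}^{j-1}H_k^TH_k.$$
The interval has length at most one, so (10) and (11) give
$$V_j\ge\nu^2I+\frac6{\mathrm e}\sum_{k=1}^{j-1}G_k^TG_k.$$
Moreover, $H_k^TH_k\le2G_k^TG_k+2G_{k-1}^TG_{k-1}$ and $6/\mathrm e>2$. Thus $U_j\le V_j$ for $2\le j\le m$. By (A.1),
$$\det U_{j+1}=\det U_j\cdot\det\Big(I+\frac12H_jU_j^{-1}H_j^T\Big)\ge\frac{17}{16}\det U_j.$$
Therefore $\det U_{m+1}\ge(17/16)^{m-1}\nu^{2N}$.

Let $\tau_i$ be the integral of $\chi_i$ over the interval, so that $\sum_i\tau_i\le1$. A column of $\Phi$ that belongs to subsystem $i$ has norm at most $\chi_i\bar\varphi$. The norms of the corresponding columns of $H_2,\dots,H_m$ therefore sum to at most $\bar\varphi\tau_i$. The corresponding diagonal entry of $U_{m+1}$ is at most $(\nu+\bar\varphi\tau_i)^2$.

Hadamard's inequality and the concavity of the logarithm now give
$$(m-1)\ln\frac{17}{16}\le2p(n+p+1)\sum_{i=1}^s\ln\Big(1+\frac{\bar\varphi\tau_i}\nu\Big)\le2p(n+p+1)\,s\ln\Big(1+\frac{\bar\varphi}{s\nu}\Big).$$
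This proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Consider the Minkowski sum $\mathcal Z=\sum_i[-2\nu,2\nu]E_i\subset\mathbb R^2$. Let $D(z)$ be $z$ minus its nearest point in $\mathcal Z$. Then $D$ is continuous and is the gradient of $\frac12\operatorname{dist}(z,\mathcal Z)^2$. Since $0\in\mathcal Z$, we have $D(z)^Tz\ge|D(z)|^2$. Put
$$O_i^\pm=\{z:\ |D(z)|>6\nu,\ \pm E_i^TD(z)>0\}.$$

We claim that $O_i^+$ and $O_i^-$ are at distance at least $3\nu$. Suppose that $z^\pm\in O_i^\pm$ and $|z^+-z^-|<3\nu$. Some point $z^0$ of the segment between them has $E_i^TD(z^0)=0$ and $|D(z^0)|>3\nu$. The supporting line of $\mathcal Z$ with outer normal $D(z^0)$ is parallel to $E_i$. It therefore meets $\mathcal Z$ in a segment $\Sigma$ of length at least $4\nu$. Both $z^+$ and $z^-$ lie beyond this line.

Along any parallel line beyond it, the distance to $\mathcal Z$ is convex and is minimal at all points opposite to $\Sigma$. Hence
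$$E_i^Tz^+\ge\max_{\zeta\in\Sigma}E_i^T\zeta,\qquad E_i^Tz^-\le\min_{\zeta\in\Sigma}E_i^T\zeta.$$
This gives $|z^+-z^-|\ge4\nu$, a contradiction.

By the claim, there is a Lipschitz function $\psi_i:\mathbb R^2\to[-1,1]$ that equals $\pm1$ within distance $\nu$ of $O_i^\pm$. Apply
$$u_i=-2a^3(1+|y|)\,\psi_i(\tilde z).$$
Suppose that $|D(z)|>6\nu$. By (19) and $\Lambda_i^*\ge1/a$, we have $D(z)^TE_i\omega_i\le0$ for every $i$. Then (4) yields
$$\frac12\frac{\mathrm d}{\mathrm dt}|D(z)|^2\le-|D(z)|^2+|D(z)|\,\bar d_1.$$
Since $|z(0)|\le\nu$, it follows that $|D(z)|\le\max\{6\nu,\bar d_1\}$ at all times. So $Z\le2s\nu+\max\{6\nu,\bar d_1\}$. Lemma 1 gives global existence and the asserted bound. ∎
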